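\documentclass[10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\Delta}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x_\star}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of Averaged Stochastic Gradient Descent\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tripuraneni, Flammarion, Bach and Jordan on averaged stochastic gradient descent (SGD) on a Riemannian manifold. One Taylor estimate shows that, in the chart defined by the retraction at the optimum, the gradient step and the averaging step are both Euclidean up to cubic errors. One summation by parts then gives asymptotic normality and the root-mean-square error. The stated mean-square remainder $O(n^{-2\alpha})+O(n^{\alpha-2})$ also requires a bound on a cross term, which the original argument omits and which we supply. The only probabilistic results we import are the martingale central limit theorem and Burkholder's inequality.
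\end{abstract}

\section{Introduction}

We study the minimization of a function $f$ on a Riemannian manifold $\M$ from noisy, unbiased gradients. In Euclidean space, averaging the iterates of SGD yields the optimal asymptotic covariance without tuning the step size to the problem \citep{Rup88,PJ92}. \citet{TFBJ18}, henceforth TFBJ, defined a streaming average on $\M$, and stated a central limit theorem and a mean-square bound for it.

Their proof goes through nine intermediate statements. Four of them linearize SGD, using a second-order comparison between parallel transport and the differential of the retraction. Two are Euclidean averaging theorems, one for each conclusion, and the first of these rests on the theorem and the matrix-product lemmas of \citet{PJ92}. The last three carry the conclusions back to $\M$. It is natural to ask: \emph{how much of this does the theorem need?}

The contributions of this paper are:
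\begin{itemize}
\item A single estimate on the retraction that linearizes both the iterates and their average. No second-order expansion of a transport map is used, and the retraction need not be of second order.
\item A single identity from which both conclusions are read off. No Euclidean averaging theorem is invoked.
\item A complete proof of the mean-square bound as TFBJ state it. Their argument bounds the terms of a sum separately, which controls its norm but does not give the claimed remainder for its square. Our first three lemmas replace all nine of their statements, and a fourth closes this gap.
\end{itemize}

\subsection{Related Work}

\textbf{Euclidean Averaging:}
Comparing SGD with a linear recursion goes back at least to \citet{PJ92}. The summation by parts used below is the standard one of \citet{BM11}, and TFBJ use it for their non-asymptotic bound. For step sizes proportional to $n^{-\alpha}$, \citet{GP17} bound the mean-square error with the exact leading term and a remainder $O(n^{-\alpha-1/2})+O(n^{\alpha-2})$. When $\alpha<3/4$ this is larger than the remainder required here.

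\noindent\textbf{Riemannian Averaging:}
From TFBJ we keep the chart $R_{\xs}^{-1}$ and the convexity argument that gives a first bound on the average (their Lemma~11). \citet{GJN26} build covariance estimators on the theorem of TFBJ, which they quote. \citet{CHL26} prove limit theorems under a general $C^2$ retraction for a different estimator, the arithmetic mean in a tangent space fixed after a burn-in. We know of no other proof of the theorem considered here.

\noindent\textbf{Martingale Approximation:}
Our last lemma uses the replacement method of \citet{Lin22}. Letting the Gaussian summands smooth the test function is a known device for martingales; see \citet{Bol82} and \citet{Rol18}. We prove the estimate we need directly.

\section{Results}\label{sec:results}

Let $R$ be a retraction on $\M$, let $\xs$ be a strict local minimum of $f$, so that $\nabla f(\xs)=0$, and let $\nabla f_n$ be noisy estimates of $\nabla f$. With step sizes $\gamma_n=Cn^{-\alpha}$, where $C>0$ and $\alpha\in(\frac12,1)$, the iterates and their streaming average are
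\begin{equation}\label{eq:alg}
x_n=R_{x_{n-1}}\big(-\gamma_n\nabla f_n(x_{n-1})\big),\qquad
\tilde x_n=R_{\tilde x_{n-1}}\Big(\tfrac1n R^{-1}_{\tilde x_{n-1}}(x_n)\Big).
\end{equation}
Put $\D_n=R_{\xs}^{-1}(x_n)$, $\tD_n=R_{\xs}^{-1}(\tilde x_n)$ and $H=\nabla^2f(\xs)$, and let $\Sigma$ be the covariance of the noise at $\xs$. The starting point is a slow rate for the iterates themselves.

\begin{assumption}\label{as:slow}
$\E|\D_n|^2=O(\gamma_n)$.
\end{assumption}

The other assumptions are listed in Section~\ref{sec:assumptions}.

\begin{theorem}[TFBJ, Theorem 1]\label{thm:main}
Under Assumptions \ref{as:slow}--\ref{as:noise},
\[
\sqrt n\,\tD_n\overset{D}{\to}\mathcal N(0,H^{-1}\Sigma H^{-1}).
\]
If moreover $\E|\D_n|^4=O(\gamma_n^2)$, then
\[
\E|\tD_n|^2=\frac1n\tr[H^{-1}\Sigma H^{-1}]+O(n^{-2\alpha})+O(n^{\alpha-2}).
\]
\end{theorem}

This is slightly stronger than the original statement, in two ways:
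\begin{itemize}
\item The mean-square estimate is two-sided, where TFBJ state the upper bound.
\item Assumption~\ref{as:manifold} drops some of their geometric conditions.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We identify $T_{\xs}\M$ with $\R^d$ through an orthonormal basis. Norms of vectors and of operators are written $|\cdot|$, and $\|U\|_p=(\E|U|^p)^{1/p}$. The constants in $\lesssim$ and $O(\cdot)$ are deterministic and do not depend on indices or points. We use $\sum_{k\le n}k^{-s}\lesssim n^{1-s}$, for $s<1$, without comment.

A \emph{retraction} is a smooth map $(x,v)\mapsto R_x(v)$ from $T\M$ to $\M$ with $R_x(0)=x$ and $DR_x(0)=I$. A set $\X$ is \emph{totally retractive} if, for each $x\in\X$, the map $R_x$ sends some ball around $0$ diffeomorphically onto an open set containing $\X$. By the implicit function theorem, $R_x^{-1}(y)$ is then smooth in $(x,y)\in\X\times\X$. So is the parallel transport $\Gamma_x^y$ along $t\mapsto R_x(tR_x^{-1}(y))$. A function $\psi$ is \emph{retraction convex} on $\X$ if, for $x\in\X$ and $v\in T_x\M$, the map $t\mapsto\psi(R_x(tv))$ is convex on $\{t:R_x(tv)\in\X\}$.

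Let $\X$ be a compact, totally retractive neighborhood of $\xs$. We work in the chart
\[
\varphi=R_{\xs}^{-1},\qquad J_x=D\varphi(x),\qquad\text{for which}\quad\varphi(\xs)=0,\quad J_{\xs}=I.
\]
A smooth function on $\X$ that vanishes at $\xs$ is $O(|\varphi(x)|)$: use the mean value theorem near $\xs$ and compactness elsewhere. This observation, and its analogue on $\X\times\X$, give
\begin{equation}\label{eq:first}
|J_x-\Gamma_x^{\xs}|+|J_x^{-1}-\Gamma_{\xs}^x|\lesssim|\varphi(x)|,\qquad
|R_x^{-1}(y)|\lesssim|\varphi(x)|+|\varphi(y)|.
\end{equation}

We use two classical facts about martingale differences $U_j$ in $\R^d$.
\begin{itemize}
\item If every $U_j$ has conditional covariance $\Sigma$ and $\sup_j\|U_j\|_4<\infty$, then $n^{-1/2}\sum_{j\le n}U_j\overset{D}{\to}\mathcal N(0,\Sigma)$ \citep[Corollary~3.1, with the Cram\'er--Wold device]{HH80}.
\item For $r\in\{2,4\}$,
\begin{equation}\label{eq:burk}
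\Big\|\sum_jU_j\Big\|_r^2\lesssim\sum_j\|U_j\|_r^2 .
\end{equation}
For $r=2$ this is orthogonality. For $r=4$ it is Burkholder's inequality \citep[Theorem~2.10]{HH80} followed by Minkowski's.
\end{itemize}

\section{Assumptions}\label{sec:assumptions}

The numbering agrees with that of TFBJ.

\subsection{Assumptions on $\M$}

\begin{assumption}\label{as:manifold}
All $x_n$ and $\tilde x_n$ lie in a compact, totally retractive neighborhood $\X$ of $\xs$, on which $|\varphi|^2$ is retraction convex.
\end{assumption}

Two points are made explicit here. TFBJ assume $\tilde x_n\in\X$ in the text introducing their Assumption~2, and they use $\X$ as a neighborhood of $\xs$ when they expand $\nabla f$ about that point. They also ask that $R$ be of second order at $\xs$, and that $|R_y^{-1}|^2$ be retraction strongly convex for every $y\in\X$. We need neither condition.

\subsection{Assumptions on $f$}

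\begin{assumption}\label{as:hess}
The function $f$ is $C^2$ on $\X$, and $H\succeq\mu I$ for some $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
For some $M$ and all $x\in\X$, $\;|\Gamma_x^{\xs}\,\nabla^2f(x)\,\Gamma_{\xs}^x-H|\le M|\varphi(x)|$.
\end{assumption}

\subsection{Assumptions on the noise}

Let $(\F_n)_{n\ge0}$ be a filtration such that $x_0$ and $\tilde x_0$ are $\F_0$-measurable.

\begin{assumption}\label{as:unbiased}
The vector field $\nabla f_n$ is $\F_n$-measurable, and $\E[\nabla f_n(x)\mid\F_{n-1}]=\nabla f(x)$ for $x\in\X$.
\end{assumption}

\begin{assumption}\label{as:noise}
There are constants $L,\tau$ and a matrix $\Sigma\succ0$ such that, for $x\in\X$ and $n\ge1$,
\begin{gather*}
\E\big[|\Gamma_x^{\xs}\nabla f_n(x)-\nabla f_n(\xs)|^2\mid\F_{n-1}\big]\le L^2|\varphi(x)|^2,\qquad
\E\big[|\nabla f_n(x)|^4\mid\F_{n-1}\big]\le\tau^4,\\
\E\big[\nabla f_n(\xs)\nabla f_n(\xs)^\top\mid\F_{n-1}\big]=\Sigma .
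\end{gather*}
\end{assumption}

As usual, these conditions are understood to hold at $\F_{n-1}$-measurable points $x$ as well.

\section{Proof Sketch}\label{sec:sketch}

The argument has three steps, which are carried out in full in Appendix~\ref{app:lemmas}. To treat both conclusions together, let $p=1$ for the first and $p=2$ for the second, so that $\|\D_n\|_{2p}\lesssim\sqrt{\gamma_n}$ in either case. Define
\[
\eps_n=-\nabla f_n(\xs),\qquad S_n=\sum_{k=1}^n\eps_k,\qquad W_n=nH\tD_n-S_n,\qquad\beta_n=\gamma_n^{-1/2}+n\gamma_n .
\]

\subsection{Both Recursions in $T_{\xs}\M$}\label{sec:s1}

In the chart $\varphi$, retracting from $\xs$ is exactly vector addition. The quadratic error of a retraction step therefore has a coefficient that vanishes at $\xs$, which makes it cubic (Lemma~\ref{lem:chart}). Applied to the two updates in \eqref{eq:alg}, this gives
\begin{align}
\D_n&=(I-\gamma_nH)\D_{n-1}+\gamma_n\big(\eps_n+\xi_n+q(\D_{n-1})+e_n\big),\label{eq:rec}\\
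n\tD_n&=(n-1)\tD_{n-1}+\D_n+\tilde e_n.\label{eq:avg}
\end{align}
Here $\xi_n$ is a small martingale difference, $q(u)=O(|u|^2)$ is a fixed function, and $e_n,\tilde e_n$ are of third order (Lemma~\ref{lem:rec}).

\subsection{Summing in $T_{\xs}\M$}\label{sec:s2}

Solving \eqref{eq:rec} for $H\D_n$ and summing by parts gives $\|W_n\|_p\lesssim\beta_n=o(\sqrt n)$ (Lemma~\ref{lem:sum}). For $p=1$ this proves the central limit theorem. For $p=2$ it gives
\[
\|\tD_n\|_2=\sqrt{\tr[H^{-1}\Sigma H^{-1}]/n}+O(n^{-\alpha})+O(n^{\alpha/2-1}),
\]
which is as far as the estimates of TFBJ lead.

\subsection{From the Norm to its Square}\label{sec:s3}

Squaring the last display leaves a cross term that is too large, and bounds on the size of the perturbations cannot repair this (Appendix~\ref{app:counter}). We use the fact that the leading perturbation, $q(\D_n)$, is a function of the iterate alone. The iterate forgets its past in about $1/\gamma_n$ steps, whereas $S_n$ is spread over $n$ steps, so the two are only weakly correlated. This yields $|\E[W_nS_n^\top]|\lesssim\beta_n^2$ (Lemma~\ref{lem:cross}).

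\section{Conclusions}

Asymptotic normality of averaged Riemannian SGD follows from a Taylor estimate in one chart and a summation by parts. The mean-square bound of TFBJ holds as stated, and the one extra step it requires is Euclidean. At $\alpha=2/3$ its remainder is $O(n^{-4/3})$. Like the original, the result takes the confinement and the slow rate of the iterates as hypotheses.

\begin{thebibliography}{99}

\bibitem[Bach and Moulines(2011)]{BM11}
F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Bolthausen(1982)]{Bol82}
E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Annals of Probability}, 10:672--688, 1982.

\bibitem[Chang et~al.(2026)]{CHL26}
X.~Chang, Q.~Hu and Y.~Liu. Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035, 2026.

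\bibitem[Gadat and Panloup(2017)]{GP17}
S.~Gadat and F.~Panloup. Optimal non-asymptotic bound of the Ruppert--Polyak averaging without strong convexity. arXiv:1709.03342, 2017.

\bibitem[Guan et~al.(2026)]{GJN26}
J.~Guan, L.~Jiang and S.~Na. Online covariance estimation for averaged stochastic gradient descent on Riemannian manifolds. arXiv:2610.33419, 2026.

\bibitem[Hall and Heyde(1980)]{HH80}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Lindeberg(1922)]{Lin22}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem[Polyak and Juditsky(1992)]{PJ92}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30:838--855, 1992.

\bibitem[R\"ollin(2017)]{Rol18}
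A.~R\"ollin. On quantitative bounds in the mean martingale central limit theorem. arXiv:1710.09115, 2017.

\bibitem[Ruppert(1988)]{Rup88}
D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.

\bibitem[Tripuraneni et~al.(2018)]{TFBJ18}
N.~Tripuraneni, N.~Flammarion, F.~Bach and M.~I. Jordan. Averaging stochastic gradient descent on Riemannian manifolds. In \emph{Conference on Learning Theory}, PMLR 75:650--687, 2018. Statement numbers refer to arXiv:1802.09128.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:results}}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:sum} and~\ref{lem:cross} below. By definition $\sqrt n\,\tD_n=H^{-1}(S_n+W_n)/\sqrt n$. The martingale central limit theorem gives $S_n/\sqrt n\overset{D}{\to}\mathcal N(0,\Sigma)$. Lemma~\ref{lem:sum} gives $\|W_n\|_1\lesssim\beta_n=o(\sqrt n)$, because $\frac12<\alpha<1$. This proves the first conclusion.

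Under the fourth-moment bound, the two lemmas together give
\[
n^2H\,\E[\tD_n\tD_n^\top]\,H=n\Sigma+\E[W_nS_n^\top+S_nW_n^\top+W_nW_n^\top]=n\Sigma+O(\beta_n^2).
\]
Multiply by $H^{-1}/n$ on each side and take the trace. Since $\beta_n^2/n^2\lesssim n^{\alpha-2}+n^{-2\alpha}$, the second conclusion follows.\qed

\section{Proofs for Section~\ref{sec:sketch}}\label{app:lemmas}

Assumptions \ref{as:slow}--\ref{as:noise} are in force throughout.

\subsection{Proofs in Section~\ref{sec:s1}}

\begin{lemma}\label{lem:chart}
\emph{(a)} If $x$ and $R_x(v)$ lie in $\X$, then $\rho(x,v)=\varphi(R_x(v))-\varphi(x)-J_xv$ satisfies
\[
|\rho(x,v)|\lesssim|v|^2\min\{1,|\varphi(x)|+|v|\}.
\]
\emph{(b)} There is a compactly supported $C^1$ map $q:\R^d\to\R^d$, with $q(0)=0$ and $|Dq(u)|\lesssim|u|$, such that
\[
J_x\nabla f(x)=Hu-q(u)+O(|u|^3)\qquad\text{for }x\in\X,\ u=\varphi(x).
\]
\end{lemma}

\begin{proof}
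(a) Choose $\delta>0$ so that $R_x(v)$ is in the domain of $\varphi$ whenever $x\in\X$ and $|v|\le\delta$. On this compact set $\rho$ is smooth, and $\rho$ and $D_v\rho$ vanish at $v=0$. Also $\rho(\xs,v)=0$ there, so $|D_v^2\rho(x,v)|\lesssim\min\{1,|\varphi(x)|+|v|\}$. Taylor's formula in $v$ gives the claim. For $|v|>\delta$ the trivial bound $|\rho|\lesssim1+|v|$ is enough.

(b) Let $b(u)=J_x\nabla f(x)$, and fix an open ball in $\varphi(\X)$ centered at $0$. On this ball $b$ is $C^1$ and $b(0)=0$, so $|b(u)|\lesssim|u|$. In coordinates, the covariant derivative of $\nabla f$ is $Db$ plus Christoffel symbols times $b$. Hence
\[
Db(u)=J_x\nabla^2f(x)J_x^{-1}+O(|b(u)|)=H+O(|u|),
\]
by \eqref{eq:first} and Assumption~\ref{as:lip}. Take $q(u)=\chi(u)(Hu-b(u))$, where $\chi$ is a smooth cutoff supported in the ball and equal to $1$ near $0$. Then $|Dq(u)|\lesssim|u|$. The remainder $b(u)-Hu+q(u)$ is bounded on $\varphi(\X)$ and vanishes near $0$, so it is $O(|u|^3)$.
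\end{proof}

\begin{lemma}\label{lem:rec}
The recursions \eqref{eq:rec} and \eqref{eq:avg} hold with $\F_n$-measurable $\xi_n,e_n,\tilde e_n$ such that
\[
\E[\xi_n\mid\F_{n-1}]=0,\qquad\|\xi_n\|_2\lesssim\sqrt{\gamma_n},\qquad\|q(\D_{n-1})\|_p+\|e_n\|_p+\|\tilde e_n\|_p\lesssim\gamma_n .
\]
If $p=2$, then also $\|e_n\|_{4/3}+\|\tilde e_n\|_{4/3}\lesssim\gamma_n^{3/2}$.
\end{lemma}

\begin{proof}
Let $g_n=\nabla f_n(x_{n-1})$, and let $\xi_n$ be $\nabla f_n(\xs)-J_{x_{n-1}}g_n$ minus its conditional mean given $\F_{n-1}$. By \eqref{eq:first} and Assumption~\ref{as:noise}, $\|\xi_n\|_2\lesssim\|\D_{n-1}\|_2\lesssim\sqrt{\gamma_n}$. By Assumption~\ref{as:unbiased}, $-J_{x_{n-1}}g_n=-J_{x_{n-1}}\nabla f(x_{n-1})+\eps_n+\xi_n$. So the definition of $\rho$ and Lemma~\ref{lem:chart}(b) give \eqref{eq:rec} with
\[
e_n=\gamma_n^{-1}\rho(x_{n-1},-\gamma_ng_n)+O(|\D_{n-1}|^3).
\]
Next let $x=\tilde x_{n-1}$ and $v=R_x^{-1}(x_n)$. Then
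\[
\D_n=\tD_{n-1}+J_xv+\rho(x,v),\qquad\tD_n=\tD_{n-1}+J_xv/n+\rho(x,v/n).
\]
Eliminating $J_xv$ gives \eqref{eq:avg} with $\tilde e_n=n\rho(x,v/n)-\rho(x,v)$.

Put $T_n=|\D_{n-1}|+|\D_n|+|\tD_{n-1}|+\sqrt{\gamma_n}\,|g_n|$. We have $|v|\lesssim T_n$ by \eqref{eq:first}, and $\D_{n-1}$ is bounded, so Lemma~\ref{lem:chart} gives
\[
|q(\D_{n-1})|\lesssim T_n^2,\qquad|e_n|+|\tilde e_n|\lesssim\min\{T_n^2,T_n^3\}.
\]
It remains to check that $\|T_n\|_{2p}\lesssim\sqrt{\gamma_n}$. The hypotheses cover every term but the average. Retraction convexity gives $n|\tD_n|^2\le(n-1)|\tD_{n-1}|^2+|\D_n|^2$, and therefore $\|\tD_n\|_{2p}^2\le\frac1n\sum_{k=1}^n\|\D_k\|_{2p}^2\lesssim\gamma_n$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:s2}}

\begin{lemma}\label{lem:sum}
$\|W_n\|_p\lesssim\beta_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:avg}, $n\tD_n=\sum_{k=1}^n(\D_k+\tilde e_k)$. By \eqref{eq:rec},
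\[
H\D_k=(\gamma_k^{-1}I-H)(\D_{k-1}-\D_k)+\eps_k+\xi_k+q(\D_{k-1})+e_k .
\]
Summation by parts gives
\begin{equation}\label{eq:W}
\begin{split}
W_n={}&(\gamma_1^{-1}I-H)\D_0-(\gamma_n^{-1}I-H)\D_n+\sum_{k=1}^{n-1}(\gamma_{k+1}^{-1}-\gamma_k^{-1})\D_k\\
&+\sum_{k=1}^n\xi_k+\sum_{k=1}^n\big(q(\D_{k-1})+e_k+H\tilde e_k\big).
\end{split}
\end{equation}
The first line has $L^2$ norm $\lesssim n^{\alpha/2}+\sum_{k<n}k^{\alpha-1}k^{-\alpha/2}\lesssim\gamma_n^{-1/2}$. By orthogonality, $\|\sum_k\xi_k\|_2\lesssim\sqrt{n\gamma_n}\lesssim n\gamma_n$. The last sum has $L^p$ norm $\lesssim\sum_{k\le n}\gamma_k\lesssim n\gamma_n$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:s3}}

\begin{lemma}\label{lem:cross}
If $p=2$, then $|\E[W_nS_n^\top]|\lesssim\beta_n^2$.
\end{lemma}

\begin{proof}
For an $\F_k$-measurable vector $U$ write $c(U)=\E[US_k^\top]$. This does not change when $k$ is increased, and it is zero when $k=0$. By \eqref{eq:burk}, $\|S_k\|_4\lesssim\sqrt k$. Lemma~\ref{lem:rec} and H\"older's inequality then give
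\[
|c(\xi_k)|=|\E[\xi_k\eps_k^\top]|\lesssim\sqrt{\gamma_k},\qquad|c(e_k+H\tilde e_k)|\lesssim\sqrt k\,\gamma_k^{3/2}\lesssim k\gamma_k^2 .
\]
We claim that
\begin{equation}\label{eq:claim}
|c(\D_n)|\lesssim1,\qquad|c(q(\D_n))|\lesssim\sqrt{\gamma_n}+n\gamma_n^2 .
\end{equation}
Granting this, apply $c$ to \eqref{eq:W} to obtain
\[
|c(W_n)|\lesssim\gamma_n^{-1}+\sum_{k=1}^n\big(\sqrt{\gamma_k}+k\gamma_k^2\big)\lesssim\gamma_n^{-1}+n\sqrt{\gamma_n}+n^2\gamma_n^2\le\beta_n^2 .
\]
It suffices to prove \eqref{eq:claim} for large $n$.

\paragraph{Bound on $c(\D_n)$.}
Since $\gamma_{j-1}/\gamma_j=1+O(1/j)=1+o(\gamma_j)$, there is $m\ge1$ such that
\[
0\preceq\frac{\gamma_{j-1}}{\gamma_j}(I-\gamma_jH)\preceq\Big(1-\frac{\mu\gamma_j}2\Big)I\qquad\text{for all }j>m .
\]
Fix $n>m$. For $m\le j\le n$ put $A_j=\gamma_j\prod_{i=j+1}^n(I-\gamma_iH)$ and $a_j=|A_j|$. These symmetric matrices commute, $A_n=\gamma_nI$, and $0\preceq A_{j-1}\preceq(1-\mu\gamma_j/2)A_j$. In particular $\frac\mu2\gamma_ja_j\le a_j-a_{j-1}$. Summing over $m<j\le n$ gives the first of the following bounds, and $a_j\le\gamma_n\le\gamma_j$ gives the others:
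\begin{equation}\label{eq:weights}
\sum_j\gamma_ja_j\lesssim\gamma_n,\qquad\sum_ja_j\lesssim1,\qquad\sum_ja_j^2\lesssim\gamma_n,\qquad\sum_j\gamma_ja_j^2\lesssim\gamma_n^2 .
\end{equation}
Let $Y_j=\sum_{i=m+1}^jA_i\eps_i$. Unrolling \eqref{eq:rec} from time $m$,
\begin{equation}\label{eq:unroll}
\D_n-Y_{n-1}=\gamma_m^{-1}A_m\D_m+\gamma_n\eps_n+\sum_{j=m+1}^nA_j\xi_j+\sum_{j=m+1}^nA_j\big(q(\D_{j-1})+e_j\big).
\end{equation}
By Lemma~\ref{lem:rec}, \eqref{eq:weights} and the orthogonality of the $\xi_j$, each of the four terms is $O(\gamma_n)$ in $L^2$. Hence $c(\D_n)=\sum_{j=m+1}^{n-1}A_j\Sigma+O(\sqrt n\,\gamma_n)=O(1)$.

\paragraph{Bound on $c(q(\D_n))$.}
We replace the $\eps_j$ by Gaussians one at a time. Let $N_j\sim\mathcal N(0,\Sigma)$ be independent of each other and of $\F_n$, and put $Z_j=\sum_{i=j+1}^nA_iN_i$. By \eqref{eq:burk} and \eqref{eq:weights}, $\|Y_j\|_4+\|Z_j\|_4\lesssim\sqrt{\gamma_n}$.

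Consider $\E[q(Y_j+Z_j)S_n^\top]$ for $m\le j\le n-1$. At $j=m$ it is zero, because $Y_m=0$. At $j=n-1$ it equals $c(q(\D_n))+O(\sqrt n\,\gamma_n^{3/2})$. Indeed, $\|\D_n-Y_{n-1}-Z_{n-1}\|_2\lesssim\gamma_n$ and $|q(u)-q(u')|\lesssim(|u|+|u'|)|u-u'|$, so H\"older's inequality with exponents $4,2,4$ applies. Telescoping in $j$, we obtain
\begin{equation}\label{eq:swap}
c(q(\D_n))=O(\sqrt n\,\gamma_n^{3/2})+\sum_{j=m+1}^{n-1}\E\big[\big(h_j(\eps_j)-h_j(N_j)\big)(S_{j-1}+\eps_j)^\top\big],
\end{equation}
where $h_j(w)=\E_Z\,q(Y_{j-1}+A_jw+Z_j)$ and $\E_Z$ integrates over $Z_j$ only. The function $h_j$ is $\F_{j-1}$-measurable. The increments of $S_n$ after time $j$ have dropped out because they are conditionally centered.

The Gaussian term makes $h_j$ smooth. Let $\lambda>0$ be the least eigenvalue of $\Sigma$, and let $s^2=\lambda(n-j)$. As the $A_i$ commute and increase, the covariance of $Z_j$ is $\sum_{i>j}A_i\Sigma A_i\succeq s^2A_j^2$. In computing $h_j$ we may therefore take $Z_j=sA_jG+Z'$, with $G$ a standard Gaussian and $Z'$ an independent Gaussian. Then $w$ enters only through $w+sG$. Putting one derivative on $q$ and two on the density of $G$,
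\begin{align*}
Dh_j(w)[v]&=\E_Z\big[Dq(Y_{j-1}+A_jw+Z_j)A_jv\big],\\
D^3h_j(w)[v,v,v]&=s^{-2}\,\E_{G,Z'}\big[(\langle G,v\rangle^2-|v|^2)\,Dq(Y_{j-1}+A_jw+Z_j)A_jv\big].
\end{align*}
Let $K_j=a_j(|Y_{j-1}|+\sqrt{\gamma_n})$, so that $\|K_j\|_2\lesssim a_j\sqrt{\gamma_n}\le\gamma_n^{3/2}$. From $|Dq(u)|\lesssim|u|$ and the Cauchy--Schwarz inequality,
\[
|Dh_j(w)|\lesssim K_j(1+|w|),\qquad|D^3h_j(w)[v,v,v]|\lesssim\frac{K_j(1+|w|)}{n-j}\,|v|^3 .
\]

By the first bound, $|h_j(\eps_j)-h_j(N_j)|\lesssim K_j(1+|\eps_j|^2+|N_j|^2)$. Since the conditional fourth moment of $\eps_j$ is bounded, the factor $\eps_j^\top$ contributes $O(\E K_j)=O(a_j\sqrt{\gamma_n})$ to the $j$th term of \eqref{eq:swap}.

For the factor $S_{j-1}^\top$, expand $h_j$ to second order at $0$. Given $\F_{j-1}$, the vectors $\eps_j$ and $N_j$ have the same mean and covariance, so the Taylor polynomials cancel. The remainder at $w$ is $O\big(K_j(|w|^3+|w|^4)/(n-j)\big)$, and thus
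\[
\big|\E[h_j(\eps_j)-h_j(N_j)\mid\F_{j-1}]\big|\lesssim\frac{K_j}{n-j}.
\]
This factor therefore contributes $O\big(\sqrt n\,\gamma_n^{3/2}/(n-j)\big)$. Summing over $j$ and using \eqref{eq:weights},
\[
|c(q(\D_n))|\lesssim\sqrt{\gamma_n}+\sqrt n\,\gamma_n^{3/2}\log n .
\]
Since $\log n\lesssim\sqrt{n\gamma_n}$, this proves \eqref{eq:claim}.
\end{proof}

\section{Why the Cross Term Needs an Argument}\label{app:counter}

This appendix is not used in the proof. TFBJ derive the mean-square bound from their Theorem~9, which asserts it for any slowly converging linear recursion with a perturbation satisfying $\|e_n\|_2\lesssim\gamma_n$. In that generality the bound fails for $\frac12<\alpha<\frac34$.

Take $d=1$, $\gamma_n=n^{-\alpha}$, independent uniform signs $\eps_n$, and
\[
\D_0=0,\qquad\D_n=(1-\gamma_n)\D_{n-1}+\gamma_n(\eps_n+e_n),\qquad e_n=\gamma_nS_n/\sqrt n .
\]
Then $\|e_n\|_2=\gamma_n$, and unrolling as in \eqref{eq:unroll} shows that $\|\D_n\|_2\lesssim\sqrt{\gamma_n}$. The numbers $c_n=\E[\D_nS_n]$ satisfy $c_1=2$ and $c_n=(1-\gamma_n)c_{n-1}+\gamma_n(1+n^{1/2-\alpha})$, so $c_n\ge1+n^{1/2-\alpha}$ by induction. For $\bar\D_n=\frac1n\sum_{k=1}^n\D_k$, the Cauchy--Schwarz inequality gives
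\[
\E[\bar\D_n^2]\ge\frac{(\E[\bar\D_nS_n])^2}{n}=\frac1n\Big(\frac1n\sum_{k=1}^nc_k\Big)^2\ge\frac1n+2n^{-\alpha-1/2}.
\]
The excess over $1/n$ is not $O(n^{-2\alpha})+O(n^{\alpha-2})$. This perturbation depends on the whole past, and Lemma~\ref{lem:cross} shows that the perturbations produced by \eqref{eq:alg} cannot correlate with $S_n$ in this way.

\end{document}
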